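# Steering FedAvg: Matching Centralized SGD on Non-IID Data via Jointly Chosen Local Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, local training on non-iid data moves the averaged model away from the model that centralized stochastic gradient descent (SGD) would produce. FedGSNR proposed to reduce the Wasserstein distance between the two by choosing each client's number of local updates. Its main theorem treats one client and one round of a Gaussian approximation, and leaves a distance proportional to the length of the update. We treat all clients and rounds jointly, for the actual SGD iterates on smooth, possibly nonconvex losses. The answer is governed by a Gramian of the client gradients, which is generically positive definite even for two clients in any dimension. Let $\lambda$ be its least eigenvalue, and fix the training horizon. We prove that $O(1/\lambda)$ rounds of ordinary FedAvg, with suitable random step counts, reproduce the law of centralized SGD within Wasserstein distance $O(\eta)$, where $\eta$ is the learning rate. The number of rounds does not depend on the number of SGD steps. Both the distance $\eta$ and the threshold $1/\lambda$ have the optimal worst-case order. Equal step counts can leave a distance of order $1/R$ after $R$ rounds, and the FedGSNR rule can leave a constant.

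## 1 Introduction

Federated learning (FL) trains a model on data held by many clients. In FedAvg (McMahan et al., 2017), each client takes several SGD steps and a server averages the results. On non-iid data this average drifts away from the centralized iterate. The usual remedies are to communicate more often or to modify the local gradients.

A third remedy is to choose how many steps each client takes. The FedGSNR paper formulates this as minimizing the Wasserstein distance $D$ between the federated and centralized models. It bounds $D$ by a weighted sum over clients, freezes the gradients, and replaces each update by a Gaussian. Its Theorem 3.7 then gives the best number of local steps per centralized step,

$$n^{opt}=\max\Big(0,\ \frac{\mu_l^\top\mu_g+\mathrm{tr}((\Sigma_l\Sigma_g)^{1/2})/B}{\|\mu_l\|^2+\mathrm{tr}(\Sigma_l)/B}\Big).\tag{1}$$

Here $(\mu_l,\Sigma_l)$ and $(\mu_g,\Sigma_g)$ are the local and global gradient moments, and $B$ is the batch size. Treating clients separately discards the cancellation between them, and freezing the gradients hides the drift. How small $D$ itself can be was left open.

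We answer this question using two observations. First, the differences between client gradients can be used to steer. Moving work from one client to another displaces the final model, and doing so in different rounds displaces it in different directions. Second, randomness in the step counts can supply the fluctuations that centralized SGD has and averaging removes.

Our contributions are the following.

- We construct step counts with $D=O(\eta)$ in $O(1/\lambda)$ rounds (Theorem 3.6). No convexity or Gaussian assumption is needed. If the Gramian is singular, the conclusion holds on its range.
- We prove matching lower bounds against all step-count rules, including adaptive and random ones (Theorems 5.1 and 5.2).
- We show that the Gramian is generically positive definite (Proposition 4.1).
- For strongly convex objectives satisfying a rank condition, we obtain error $O(1/m)$ from $m$ steps per client in a constant number of rounds. If the counts must be learned from stochastic gradients, $O(\log\log m)$ rounds suffice (Theorem 3.8).

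The following orders hold on a single four-client instance as $\eta\to0$, for any fixed $R$ above a constant.

| Step counts | Distance $D$ |
|---|---|
| Rule (1) | $\Omega(1)$ |
| Best counts common to all clients | $\Theta(1/R)$ |
| Best deterministic counts (this paper) | $\Theta(\sqrt\eta)$ |
| Best random counts (this paper) | $\Theta(\eta)$ |

**Related Work.** With a common step count, client drift is unavoidable and its size is well understood (Karimireddy et al., 2020; Woodworth et al., 2020; Glasgow et al., 2022; Patel et al., 2024, 2026). Wang (2026) determines the exact worst-case bias when quadratic clients share a local update filter. Wang et al. (2020) show that unequal counts can add a further bias. To our knowledge, no earlier result shows that unequal counts can remove the drift entirely, or determines how many rounds this takes. Appendix A discusses other work and credits the tools we use.

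## 2 Preliminary

### 2.1 Federated Averaging (FedAvg)

There are $K$ clients with weights $p_k>0$ summing to one. Client $k$ has data distribution $\mathcal D_k$ and loss $F_k(w)=\mathbb E_{\xi\sim\mathcal D_k}f(w,\xi)$ on $\mathbb R^d$. Put $F=\sum_kp_kF_k$.

*Centralized SGD* starts at $w_0$ and takes $m$ steps with learning rate $\eta$. Each step uses $B$ fresh samples from $\sum_kp_k\mathcal D_k$. Its output is $w_g$.

An *allocation* is an array of nonnegative integers $n_{rk}$, for $0\le r<R$ and $1\le k\le K$. *FedAvg* also starts at $w_0$. In round $r$, client $k$ takes $n_{rk}$ SGD steps from the server model, with the same $\eta$ and $B$ and fresh samples from $\mathcal D_k$. The server averages the results with the fixed weights $p_k$. The final model is $\bar w$. We write

$$T=\eta m,\qquad E=m/R,\qquad h=\eta E=T/R .$$

### 2.2 Wasserstein Distance

For random vectors $X$ and $X'$, let $\mathcal W_2(X,X')$ be the infimum of $(\mathbb E\|X-X'\|^2)^{1/2}$ over couplings of their laws. Our objective is

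$$D=\mathcal W_2(\bar w,w_g).$$

For $R=1$ this is the objective of FedGSNR before any relaxation.

We use one external result, a consequence of Theorem 11 of Bonis (2020). Let $X_1,\dots,X_M$ be independent centered vectors with $M\ge5$, $\sum_j\mathrm{Cov}(X_j)=MI$ and $\mathbb E\|X_j\|^4\le\beta$. Then

$$\mathcal W_2\Big(M^{-1/2}\sum_jX_j,\ \mathcal N(0,I)\Big)\le C_\beta M^{-1/2},\tag{2}$$

where $C_\beta$ depends only on $\beta$.

## 3 Minimize the Distance with Joint Local Updates

We first reduce FedAvg to a noiseless map plus independent noise. We then steer the noiseless map, and finally match the noise. The proofs are in Appendix B.

**Assumption 3.1 (Bounded noise).** For $\xi\sim\mathcal D_k$, the noise $\varepsilon_k(w,\xi)=\nabla f(w,\xi)-\nabla F_k(w)$ is centered and satisfies
$$\mathbb E\|\varepsilon_k(w,\xi)\|^4\le\sigma^4,\qquad \mathbb E\|\varepsilon_k(w,\xi)-\varepsilon_k(w',\xi)\|^2\le L^2\|w-w'\|^2 .$$

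**Assumption 3.2 (Smoothness).** Each Hessian $\nabla^2F_k$ has operator norm at most $L$ and is $Q$-Lipschitz. Also $\|\nabla F_k(w_0)\|\le G$.

These add a fourth moment and a Lipschitz Hessian to the assumptions of FedGSNR.

Fix an upper bound $\bar T$ on $T$. Positive constants $c,C$ depend only on $L,Q,G,\sigma,\bar T$. Constants $C'$ may also depend on $R$, $B$, the weights, and the parameter $\lambda$ below. None depends on $\eta$, $m$ or $d$.

Let $\varphi_k^t$ and $\varphi^t$ be the flows of $-\nabla F_k$ and $-\nabla F$. Given $u\in[-1,1]^{R\times K}$, give client $k$ the time $\tau_{rk}=h(1+u_{rk})$ in round $r$. Noiseless FedAvg starts from $y_0$, which is $w_0$ unless stated otherwise:

$$y_{rk}(t)=\varphi_k^t(y_r),\qquad y_{r+1}=\sum_kp_k\,y_{rk}(\tau_{rk}),\qquad Y(u)=y_R .$$

Write $\mathrm D$ for a Jacobian. Perturbations are propagated by the matrices

$$A_r=\sum_kp_k\,\mathrm D\varphi_k^{\tau_{rk}}(y_r),\qquad \Phi_{rk}(t)=A_{R-1}\cdots A_{r+1}\,\mathrm D\varphi_k^{\tau_{rk}-t}(y_{rk}(t)).$$

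Arrays carry the Euclidean norm $|u|^2=R^{-1}\sum_{r,k}p_ku_{rk}^2$.

**Lemma 3.3.** *Let $n$ be deterministic with $n_{rk}\le2E$, and put $u=n/E-1$. Let $\varepsilon_{rki}(\cdot)$ be the noise of the $i$-th minibatch of client $k$ in round $r$. Then $\|\bar w-Y(u)\|_{L^4}\le C\sqrt{\eta T}$, and*

$$\bar w=Y(u)-\eta\sum_{r,k}\ \sum_{0\le i<n_{rk}}p_k\,\Phi_{rk}(i\eta)\,\varepsilon_{rki}\big(y_{rk}(i\eta)\big)+\varrho,\qquad\|\varrho\|_{L^2}\le C\eta T.\tag{3}$$

*The same holds for centralized SGD, regarded as one client and one round.*

**Definition 3.4 (Client Gramian).** Let $x(t)=\varphi^t(w_0)$ and $\Phi(t)=\mathrm D\varphi^{T-t}(x(t))$. Define

$$v_k(t)=\Phi(t)\big(\nabla F_k(x(t))-\nabla F(x(t))\big),\qquad W=\frac1T\int_0^T\sum_kp_k\,v_k(t)v_k(t)^\top dt .$$

For $\lambda\in(0,1]$, let $V$ be the span of the eigenvectors of $W$ with eigenvalue at least $\lambda$. Let $P$ be the orthogonal projection onto $V$.

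**Lemma 3.5.** *Suppose $\kappa:=h+\|y_0-w_0\|/T\le c\lambda$. There is $\theta\in V$ such that $u^*_{rk}=\langle v_k(rh),\theta\rangle$ satisfies*

$$PY(u^*)=Px(T),\qquad\|Y(u^*)-x(T)\|\le CT\kappa,\qquad\|u^*\|_\infty\le\tfrac14,\qquad|u^*|\le C\kappa/\sqrt\lambda .$$

**Theorem 3.6.** *Let Assumptions 3.1 and 3.2 hold. Let $\lambda\in(0,1]$, $R\ge CT/\lambda$ and $m\ge4R$.*

*(a) The deterministic allocation $n_{rk}=\lfloor E(1+\langle v_k(rh),\theta\rangle)\rfloor$, with $\theta$ from Lemma 3.5, satisfies*
$$\|P(\mathbb E\bar w-\mathbb Ew_g)\|\le CR\eta,\qquad\mathcal W_2(P\bar w,Pw_g)\le C(\sqrt{\eta T}+R\eta).$$

*(b) If $\max_kp_k\le1/2$, there is a random allocation, independent of the samples, with*
$$\mathcal W_2(P\bar w,Pw_g)\le C'\eta .$$
*In particular, $D\le C'\eta$ whenever $W\succeq\lambda I$.*

*Both allocations satisfy $E/2\le n_{rk}\le3E/2$, and $\sum_kp_k\mathbb En_{rk}\le E$ in every round. Whatever the rank of $W$, both satisfy $D\le C(T^2/R+\sqrt{\eta T})+C'\eta$.*

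**Remark 3.7.** The allocations use no more weighted computation, on average, than equal counts. The condition on $R$ reads $\eta E\le c\lambda$, so a single round suffices when $T\le c\lambda$. For fixed $T$, the number of rounds stays fixed while $m\to\infty$, and the distance in (b) is $O(1/m)$. This is far below the $m^{-1/2}$ scale of the fluctuations of $w_g$.

---

**Algorithm 1** FedAvg with steered local updates

1. Compute the vectors $v_k(rh)$ and $\hat W=R^{-1}\sum_{r,k}p_kv_k(rh)v_k(rh)^\top$. Write $u(\theta)_{rk}=\langle v_k(rh),\theta\rangle$.
2. Starting from $\theta=0$, iterate $\theta\leftarrow\theta+T^{-1}(P\hat WP)^{-1}P\big(Y(u(\theta))-x(T)\big)$, with the inverse taken on $V$. The iteration converges geometrically with ratio $1/2$.
3. Round $E(1+u(\theta))$ down, or randomize it as in Appendix B.4.
4. Run FedAvg with these counts.

---

Algorithm 1 uses the population losses along the whole path, whereas rule (1) needs moments at one point. Part (b) of the next theorem needs no population quantities beyond bounds on the problem constants.

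**Convergence analysis.** Suppose $F$ is $\mu$-strongly convex with minimizer $w^*$. Put $H=\nabla^2F(w^*)$, $g_k=\nabla F_k(w^*)$ and

$$W_*=\int_0^1\sum_kp_k\,e^{-tH}g_kg_k^\top e^{-tH}\,dt .$$

This matrix is positive definite exactly when the vectors $H^jg_k$, for $j\ge0$ and $k\le K$, span $\mathbb R^d$.

**Theorem 3.8.** *Let Assumptions 3.1 and 3.2 hold, and suppose $W_*\succeq\lambda I$ with $\lambda\in(0,1]$. Here $C$ depends only on $L,Q,G,\sigma,\mu$, and $C_\lambda$ depends also on $\lambda$.*

*(a) There are $R\le C\lambda^{-1}\log(2/\lambda)$ and $T$ such that, for every $m\ge4R$, a deterministic allocation with $\eta=T/m$ and at most $3m/2$ steps per client gives*
$$\mathbb E\|\bar w-w^*\|^2\le C_\lambda\Big(\frac{\sigma^2\sum_kp_k^2}{Bm}+\frac1{m^2}\Big).$$

*(b) A server that knows only the weights and $L,Q,G,\mu,\lambda$ can find counts giving $\mathbb E\|\bar w-w^*\|^2=O(1/m)$. It uses trial runs of FedAvg and stochastic gradients reported by the clients. Including all trials, the cost is $O(\log\log m)$ rounds and $O(m)$ minibatches per client. The implied constants depend on $L,Q,G,\sigma,\mu,\lambda$ and the weights.*

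For uniform weights, part (a) gives linear speedup with a number of rounds independent of both $m$ and $K$. Theorem E.9 of FedGSNR states an $O(1/m)$ rate with a number of rounds proportional to $m$. With a common step count, error $O(1/m)$ can require $\Omega(\sqrt m)$ rounds (Karimireddy et al., 2020, Theorem II). The proof of Theorem 3.8 is in Appendix D.

## 4 Calculate the Gramian by Local Gradients

As $T\to0$, $W$ tends to the covariance of the client gradients at $w_0$. This is the between-client term in the global covariance that FedGSNR computes, and its rank is at most $K-1$. Over a positive horizon the vectors $v_k(t)$ turn, and the restriction on the rank disappears.

**Proposition 4.1.** *Fix $K\ge2$, $d$, the weights, $w_0$ and $T>0$.*

*(a) For $F_k(w)=\frac12w^\top H_kw-a_k^\top w$, we have $W\succ0$ for Lebesgue-almost all symmetric matrices $H_k$ and vectors $a_k$.*

*(b) Take any losses satisfying Assumption 3.2 with $\nabla F(w_0)\ne0$. There is $\psi\in C_c^\infty(\mathbb R^d)$ such that replacing $F_1,F_2$ by $F_1+s\psi/p_1$ and $F_2-s\psi/p_2$ gives $W\succ0$ for all but at most $d$ real values of $s$.*

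The perturbation in (b) leaves $F$ unchanged. When $K\ll d$, the least eigenvalue can be very small. Theorem 3.6 can then be applied with a larger $\lambda$, to the leading eigenspace of $W$.

## 5 Lower Bounds

In both instances below, each client has exact gradients, so $\sigma=0$. Centralized SGD remains random because it samples clients. A *rule* is any method of choosing the counts. It may be random or adaptive, may know the instance, and may use zero or arbitrarily large counts. The proofs are in Appendix C.

**Theorem 5.1.** *There is a quadratic instance with $d=2$, four equally weighted clients, $T=1$, $B=3$ and $W=I$ on which the following hold for all $R$ and $m$.*

1. *The counts $\lfloor En^{opt}\rfloor$ from (1), recomputed in each round, give $D\ge1/2$.*
2. *Every rule that gives all clients the same count within each round has $D\ge\frac1{10R}-3\sqrt\eta$.*
3. *Every deterministic rule has $D\ge\sqrt{\eta/3}$.*
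4. *Every rule has $D\ge\eta/9$.*

**Theorem 5.2.** *There are absolute constants $c,C>0$ with the following property. For every $\lambda\in(0,c]$, there is a quadratic instance with $d=3$, two equally weighted clients, $T=1/60$, $L=G=3$ and $W\succeq\lambda I$ on which every rule with $R\le c/\lambda$ rounds has*
$$D\ge c/R-C\sqrt\eta .$$

**Corollary 5.3.** *Fix $T=1/60$, $L=G=3$, $Q$ and $\sigma$. Let $\mathfrak D(R,\lambda)$ be the supremum, over instances with $W\succeq\lambda I$, of $\limsup_{m\to\infty}\inf_{\mathrm{rules}}D$. Then*

$$\mathfrak D(R,\lambda)=\Theta(1/R)\quad\text{if }R\le c/\lambda,\qquad\qquad\mathfrak D(R,\lambda)=0\quad\text{if }R\ge C/\lambda .$$

Below the threshold, no rule improves on equal counts by more than a constant factor in the worst case. Above it, the drift can be removed completely.

## 6 Conclusion

Step counts alone let FedAvg reproduce the law of centralized SGD, to the optimal order $\eta$, in an optimal $\Theta(1/\lambda)$ rounds. Optimality here is for a fixed horizon and fixed smoothness constants, and our constants can grow exponentially with $LT$. The results assume full participation. They describe what step counts can achieve, and we do not claim that computing the counts is cheaper than running a drift-corrected method.

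## A Related Work

**Choosing local work.** Qin et al. (2022) vary a common count across rounds. Xiao et al. (2026) let each client stop optimally for a utility that charges for its own drift. Pasechnyuk-Vilensky and Takáč (2026) optimize aggregation weights for unequal local horizons through a one-step control problem. We keep the weights fixed and choose the counts across several rounds, which is how a few clients can control many dimensions. For identically distributed clients, Spiridonoff et al. (2020) obtain a number of rounds independent of $m$.

**Tools.** The Wasserstein objective is due to FedGSNR. Gu et al. (2023) compare the trajectories of local SGD and SGD, and Bonnerjee et al. (2025) give Gaussian approximations for local SGD. Lemma 3.3 is a standard linearization of this type. The Gramian and rank condition come from linear control (Kalman, 1960), and steering a nonlinear system through its linearization is classical (Lee and Markus, 1967). The rounding with constant variance in Appendix B.4 is triangular dither (Gray and Stockham, 1993).

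## B Proofs of Lemmas and Theorems

### B.1 Estimates for the noiseless map

Let $U_0=\{\delta:\sum_kp_k\delta_{rk}=0\text{ for every }r\}$. Define $J:U_0\to\mathbb R^d$ by

$$J\delta=-R^{-1}\sum_{r,k}p_k\delta_{rk}v_k(rh).$$

Since $\sum_kp_kv_k=0$, its adjoint is $(J^*z)_{rk}=-\langle v_k(rh),z\rangle$. Hence $JJ^*=\hat W$.

**Lemma B.1.** *Let $\|y_0-w_0\|\le1$, $\kappa=h+\|y_0-w_0\|/T$ and $u,u'\in[-1,1]^{R\times K}$.*

*(i) $\|Y(0)-x(T)\|\le CT\kappa$ and $\|\hat W-W\|\le Ch$.*

*(ii) For $0\le t\le\tau_{rk}$ and $t'\in[rh,(r+1)h]$,*
$$\|y_{rk}(t)-x(t')\|+\|\Phi_{rk}(t)-\Phi(t')\|\le C(\kappa+|u|).$$

*(iii) Replacing $(t,u)$ by $(t',u')$ changes $y_{rk}(t)$ and $\Phi_{rk}(t)$ by at most $C(|t-t'|+|u-u'|+|u_{rk}-u'_{rk}|)$.*

*(iv) $\mathrm DY(u)\delta=-h\sum_{r,k}p_k\delta_{rk}c_{rk}(u)$ with $\|c_{rk}(u)\|\le C$. The map $\mathrm DY$ is $CT$-Lipschitz for $|\cdot|$. For $\delta\in U_0$,*
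$$\|(\mathrm DY(u)-TJ)\delta\|\le CT(\kappa+|u|)\,|\delta| .$$

*Proof.* We have $\|\nabla F_k(y)\|\le G+L\|y-w_0\|$, and each round lasts at most $2h$. By Grönwall's inequality, all the paths stay within distance $C$ of $w_0$.

On such a ball, for $t\le2h$, the variational equation gives $\|\mathrm D\varphi_k^t\|\le e^{Lt}$ and

$$\varphi_k^t(y)=y-t\nabla F_k(y)+O(t^2),\qquad\mathrm D\varphi_k^t(y)=I-t\nabla^2F_k(y)+O(t^2).\tag{4}$$

Both maps are $C$-Lipschitz in $t$, and $\mathrm D\varphi_k^t$ is $Ct$-Lipschitz in $y$. Put $\alpha_r=\sum_kp_k|u_{rk}-u'_{rk}|$, and let primes refer to $u'$. Then

$$\|y_{r+1}-y'_{r+1}\|\le(1+Ch)\|y_r-y'_r\|+Ch\alpha_r,\qquad\|A_r-A'_r\|\le Ch(\|y_r-y'_r\|+\alpha_r).$$

We have $h\sum_r\alpha_r\le T|u-u'|$ and $\|A_r\|\le e^{2Lh}$. Iterating and telescoping shows that $y_r$ and $A_{R-1}\cdots A_r$ change by at most $CT|u-u'|$. This proves (iii).

By (4), the maps $\sum_kp_k\varphi_k^h$ and $\varphi^h$ differ by $O(h^2)$, and so do their Jacobians. For $u=0$, the same iteration therefore gives

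$$\|y_r-x(rh)\|+\|A_{R-1}\cdots A_r-\Phi(rh)\|\le CT\kappa .$$

This proves the first part of (i). Together with the preceding paragraph and (4), it proves (ii). The second part of (i) holds because each $v_k$ is bounded and Lipschitz.

The chain rule gives the formula in (iv) with $c_{rk}=\Phi_{rk}(\tau_{rk})\nabla F_k(y_{rk}(\tau_{rk}))$. The Lipschitz bound follows from (iii) and Cauchy–Schwarz. By (ii), $c_{rk}$ is within $C(\kappa+|u|)$ of $v_k(rh)+\Phi(rh)\nabla F(x(rh))$. The second summand does not depend on $k$, so it cancels against $\delta\in U_0$. ∎

### B.2 Proof of Lemma 3.3

We use only that the noise is centered, is $C$-Lipschitz in $L^2$, and has $L^4$ norm at most $C(1+\|w-w_0\|)$. The centralized noise $\nabla f-\nabla F$ also has these properties.

Consider a local step from $w$. Let $y=y_{rk}(i\eta)$, $e=w-y$ and $\varepsilon=\varepsilon_{rki}$. By (4), the next error is

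$$e^+=e-\eta(\nabla F_k(w)-\nabla F_k(y))-\eta\varepsilon(w)+O(\eta^2),$$

where the last term is deterministic.

If $\mathbb E[Z\mid X]=0$, expanding the fourth power gives
$$\mathbb E\|X+Z\|^4\le\mathbb E\|X\|^4+8\,\mathbb E\|X\|^2\|Z\|^2+3\,\mathbb E\|Z\|^4 .$$
Hence $\|X+Z\|_{L^4}^2\le\|X\|_{L^4}^2+4\|Z\|_{L^4}^2$, and so

$$\|e^+\|_{L^4}^2\le(1+C\eta)\|e\|_{L^4}^2+C\eta^2 .$$

Averaging does not increase the largest $L^4$ norm, and $\sum_r\max_kn_{rk}\le2m$. Thus $\|e\|_{L^4}^2\le C\eta T$ throughout.

Using the Lipschitz Hessian, write

$$e^+=\mathrm D\varphi_k^\eta(y)e-\eta\varepsilon(y)+\rho_1+\rho_2,\qquad\rho_2=-\eta(\varepsilon(w)-\varepsilon(y)).$$

Here $\|\rho_1\|\le C(\eta\|e\|^2+\eta^2\|e\|+\eta^2)$, so $\|\rho_1\|_{L^2}\le C\eta^2$. The terms $\rho_2$ are martingale differences with $L^2$ norm at most $C\eta\sqrt{\eta T}$.

Unrolling the recursion multiplies the terms of step $(r,k,i)$ by the deterministic matrix $p_k\Phi_{rk}((i+1)\eta)$. In $L^2$, the terms $\rho_1$ contribute at most $Cm\eta^2$. By orthogonality, the terms $\rho_2$ contribute at most $C\sqrt m\,\eta\sqrt{\eta T}$. Replacing $\Phi_{rk}((i+1)\eta)$ by $\Phi_{rk}(i\eta)$ in the main term costs $Cm\eta^2$. Each of these bounds equals $C\eta T$. ∎

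### B.3 Proof of Lemma 3.5

For small $c$, Lemma B.1(i) gives $P\hat WP\succeq\frac\lambda2I$ on $V$. Define $S=J^*(P\hat WP)^{-1}:V\to U_0$. Then

$$PJS=I_V,\qquad|Sz|\le\sqrt{2/\lambda}\,\|z\|,\qquad\|Sz\|_\infty\le C\|z\|/\lambda .$$

Since $(I-P)WP=0$, we also have $\|JS\|\le1+Ch/\lambda\le2$.

Let $C_0$ be the constant in Lemma B.1(i), and consider the ball $\|z\|\le2C_0\kappa$ in $V$. On this ball, $\|Sz\|_\infty\le C\kappa/\lambda\le1/4$ and $|Sz|\le C\kappa/\sqrt\lambda$. By Lemma B.1(iv),

$$\|T^{-1}\mathrm DY(Sz)S-JS\|\le C\Big(\kappa+\frac\kappa{\sqrt\lambda}\Big)\frac1{\sqrt\lambda}\le\frac{C\kappa}\lambda\le\frac12 .\tag{5}$$

So the map $z\mapsto z-T^{-1}P(Y(Sz)-x(T))$ is $\frac12$-Lipschitz on the ball. It moves the origin by at most $C_0\kappa$, so it maps the ball into itself and has a fixed point $z^*$.

Take $u^*=Sz^*$ and $\theta=-(P\hat WP)^{-1}z^*$. Then $PY(u^*)=Px(T)$. By (5), $\|Y(u^*)-Y(0)\|\le3T\|z^*\|\le CT\kappa$. This proves all four claims. Written in the variable $\theta$, this contraction is step 2 of Algorithm 1. ∎

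### B.4 Proof of Theorem 3.6

Take $u^*$ from Lemma 3.5 with $y_0=w_0$. By Lemma 3.3,

$$w_g=x(T)+\Lambda_g+O_{L^2}(\eta T),\tag{6}$$

where $\Lambda_g$ is a sum of $m$ independent centered vectors, each of $L^4$ norm at most $C\eta$.

**Part (a).** Rounding changes each entry of $u^*$ by at most $1/E\le1/4$. By Lemma B.1(iv), it changes $Y$ by at most $CT/E=CR\eta$. All the claims for this allocation now follow from (3), (6), Lemma 3.5 and $u^*\in U_0$.

**Part (b).** Let $b=\lceil C_1B/\lambda^2\rceil$, where $C_1\ge12$ is a large constant. If $E<5b$, then $\sqrt{\eta T}=\eta\sqrt m\le C'\eta$, and part (a) suffices. Otherwise put $M=\lfloor E/b\rfloor\ge5$, so that $b\le E/M\le2b$.

We take $n=\sum_{j=0}^{M-1}N^{(j)}$, where the *blocks* $N^{(j)}$ are iid integer arrays with mean
$$\bar N=(E/M)(1+u^*).$$
Stars denote quantities evaluated at $u^*$.

*Step 1: rounding with fixed variance.* Write a real number as $a+\alpha$ with $a\in\mathbb Z$ and $|\alpha|\le1/2$. Round it to $a-1$, $a$ or $a+1$ with probabilities

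$$\tfrac12(\tfrac12-\alpha)^2,\qquad\tfrac34-\alpha^2,\qquad\tfrac12(\tfrac12+\alpha)^2 .$$

The error has mean zero and absolute value at most $3/2$. Its variance is exactly $1/4$, whatever the input.

*Step 2: the missing covariance is positive semidefinite.* Put $t_{rkj}=j\eta\bar N_{rk}$. For a fresh minibatch noise $\varepsilon$ of client $k$, let

$$\zeta_{rkj}=-\eta p_k\Phi^*_{rk}(t_{rkj})\,\varepsilon(y^*_{rk}(t_{rkj})).$$

Define the centralized, sampling and rounding covariances

$$\Gamma_g=\mathrm{Cov}(\Lambda_g),\qquad\Gamma_s=\sum_{r,k,j}\bar N_{rk}\mathrm{Cov}(\zeta_{rkj}),\qquad\Gamma_o=\frac{M\eta^2}4\sum_{r,k}p_k^2\,c^*_{rk}c^{*\top}_{rk}.$$

Fix a unit vector $e\in V$. Put $s_k(t)=\|e^\top\Phi(t)\varepsilon_k(x(t),\xi)\|_{L^2}$, which is bounded and Lipschitz in $t$. Put $q=T^{-1}\int_0^T\sum_kp_ks_k(t)^2dt$. The law of total variance and a Riemann sum give

$$e^\top\Gamma_ge=\frac{\eta^2}B\sum_{i<m}\sum_kp_k\big(s_k(i\eta)^2+\langle e,v_k(i\eta)\rangle^2\big)\ge\frac{\eta T}B(q+\lambda-C\eta).\tag{7}$$

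By Lemma B.1(ii) and $|u^*|\le Ch/\sqrt\lambda$, for every $t\in[rh,(r+1)h]$,

$$\mathrm{Var}(e^\top\zeta_{rkj})\le\frac{\eta^2p_k^2}B\Big(s_k(t)+\frac{Ch}{\sqrt\lambda}\Big)^2\le\frac{\eta^2p_k^2}B\Big(\frac43s_k(t)^2+\frac{Ch^2}\lambda\Big).$$

Average over $t$, and use $p_k\le1/2$ and $\eta M\bar N_{rk}\le3h/2$. This gives
$$e^\top\Gamma_se\le\frac{\eta T}B\Big(q+\frac{Ch^2}\lambda\Big).$$
Also $\mathrm{tr}\,\Gamma_o\le CMR\eta^2\le C\eta T/b$.

Recall that $\eta\le h\le c\lambda$. For small $c$ and large $C_1$, we conclude that

$$\Delta:=P(\Gamma_g-\Gamma_s-\Gamma_o)P\succeq0,\qquad\mathrm{tr}\,\Delta\le\mathrm{tr}\,\Gamma_g\le C\eta T .$$

*Step 3: the blocks.* Write $\Delta=\sum_a\delta_ae_ae_a^\top$ in an orthonormal basis of $V$. Let $z_j=\sum_a\pm\sqrt{\delta_a}\,e_a$, with independent fair signs. Then $\mathrm{Cov}(z_j)=\Delta$ and $\|z_j\|^2\le C\eta T$.

By (5), the map $S'=S\,(T^{-1}P\,\mathrm DY(u^*)S)^{-1}$ is well defined on $V$. It satisfies

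$$P\,\mathrm DY(u^*)S'=TI_V,\qquad\|\mathrm DY(u^*)S'\|\le CT,\qquad\|S'z\|_\infty\le C\|z\|/\lambda .$$

Obtain $N^{(j)}$ by applying Step 1 independently to the entries of

$$\bar N+\frac E{T\sqrt M}\,S'z_j .$$

Each entry of the second term has absolute value at most $(E/M)\,C/(\lambda\sqrt b)\le E/(8M)$. The rounding error is at most $3/2\le E/(8M)$. Hence $E/(2M)\le N^{(j)}_{rk}\le3E/(2M)\le3b$. This gives the stated range of the counts. Since $u^*\in U_0$, we have $\sum_kp_k\mathbb En_{rk}=E$.

*Step 4: reduction to independent summands.* Let $u=n/E-1$, so that $u-u^*=E^{-1}\sum_j(N^{(j)}-\bar N)$. The summands are independent, centered and bounded by $3b$. Therefore $\|u-u^*\|_\infty$ has $L^4$ norm at most $C'/\sqrt m$. By Lemma B.1(iv),

$$\|Y(u)-Y(u^*)-\mathrm DY(u^*)(u-u^*)\|_{L^2}\le C'T/m=C'\eta .$$

Condition on the blocks and apply (3). Divide the steps of $(r,k)$ into consecutive groups of sizes $N^{(0)}_{rk},\dots,N^{(M-1)}_{rk}$. Draw the minibatches in advance, indexed by round, client, group and position in the group. For a step $i$ in group $j$,

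$$|i\eta-t_{rkj}|\le\eta\Big(3b+\Big|\sum_{j'<j}(N^{(j')}_{rk}-\bar N_{rk})\Big|\Big).$$

The right side has $L^2$ norm at most $C'/\sqrt m$.

In each noise term of (3), replace $(i\eta,u)$ by $(t_{rkj},u^*)$. Given the blocks, the resulting differences are independent and centered. By Lemma B.1(iii) and Assumption 3.1, each has conditional $L^2$ norm at most $C\eta(|i\eta-t_{rkj}|+\|u-u^*\|_\infty)$. There are $RKM$ groups, each with at most $3b$ terms. The total mean squared error is thus at most $C'm\cdot\eta^2/m=C'\eta^2$.

We have shown that $\|\bar w-Y(u^*)-\sum_j\Lambda_j\|_{L^2}\le C'\eta$, where

$$\Lambda_j=E^{-1}\mathrm DY(u^*)(N^{(j)}-\bar N)+\sum_{r,k}\sum_{l=1}^{N^{(j)}_{rk}}\zeta_{rkj}^{(l)} .$$

The $\zeta^{(l)}_{rkj}$ are independent copies of $\zeta_{rkj}$, independent of the blocks. So the $\Lambda_j$ are independent and centered, and $\|\Lambda_j\|_{L^4}\le C'\eta$.

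*Step 5: comparison of the laws.* Each $\Lambda_j$ has three parts, arising from $z_j$, from rounding and from sampling. Each part is centered given the randomness of the earlier ones, so the three are uncorrelated. The projection of the first part is $z_j/\sqrt M$. Therefore

$$\mathrm{Cov}\Big(P\sum_j\Lambda_j\Big)=\Delta+P\Gamma_oP+P\Gamma_sP=P\Gamma_gP=:\Gamma .$$

By (7) and the trace bound, the eigenvalues of $\Gamma$ on $V$ lie in $[\eta^2m\lambda/(2B),\,C\eta^2m]$. The vectors $\sqrt M\,\Gamma^{-1/2}P\Lambda_j$ therefore have fourth moments at most $C'$. By (2),

$$\mathcal W_2\Big(P\sum_j\Lambda_j,\ \mathcal N(0,\Gamma)\Big)\le C'\eta\sqrt{m/M}\le C'\eta .$$

The same argument applies to the $m$ summands of $P\Lambda_g$. Since $PY(u^*)=Px(T)$, the triangle inequality and (6) prove (b).

Finally, the covariance of each of the three unprojected parts of $\sum_j\Lambda_j$ has trace at most $C\eta T$. Together with $\|Y(u^*)-x(T)\|\le CTh$ and (6), this gives the last claim of the theorem. ∎

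### B.5 Proof of Proposition 4.1

By continuity, $W\succ0$ whenever the vectors $v_1(t)$, $0\le t\le T$, span $\mathbb R^d$.

(a) The function $\det W$ is real analytic in $(H_k,a_k)_k$, so it suffices to show that it is not identically zero. Take every $H_k=\mathrm{diag}(1,\dots,d)$, $a_1=(1,\dots,1)$, and $a_k=0$ for $k>1$. The coordinates of $v_1(t)$ are $-(1-p_1)e^{-j(T-t)}$ for $j=1,\dots,d$. These functions are linearly independent.

(b) The loss $F$ strictly decreases along $x$, so distinct times $t_1,\dots,t_d$ give distinct points $x(t_j)$. Choose $\psi$ with $\nabla\psi(x(t_j))=p_1\Phi(t_j)^{-1}e_j$, where $(e_j)$ is the standard basis. The perturbation leaves $x$ and $\Phi$ unchanged. It adds $sI$ to the matrix with columns $v_1(t_j)$, and the result is singular for at most $d$ values of $s$. ∎

## C Details of the Lower Bounds

In this appendix, $w_1,w_2,w_3$ denote coordinates.

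### C.1 Proof of Theorem 5.1

Index the clients by $(s,s')\in\{\pm1\}^2$. Take

$$F_{s,s'}(w)=\tfrac s2w_1^2-(1+s')w_2,$$

and start at $(1,0)$. Then $F=-w_2$, $x(t)=(1,t)$, $\Phi=I$ and $v_{s,s'}=(s,-s')$. Hence $W=I$.

The centralized output has mean $(1,1)$. Its second coordinate is $\frac{2\eta}3\mathrm{Bin}(3m,\frac12)$, which has variance $\eta/3$. Moreover,
$$\mathbb E\|w_g-(1,1)\|^2=(1+\eta^2/3)^m-1+\eta/3\le\eta .$$

(1) Here $\Sigma_l=0$. Rule (1) gives $n^{opt}=0$ if $s'=-1$, and $n^{opt}=2/(w_1^2+4)\le1/2$ if $s'=1$. Each round therefore raises $w_2$ by at most $h/2$. So $\bar w_2\le1/2$, and $D\ge1/2$.

FedGSNR's algorithm averages only the active clients. With that convention $w_1\ge1$ throughout, each round raises $w_2$ by at most $4h/5$, and $D\ge1/5$.

(2) We may assume $\eta\le1/2$. Let $n_r$ be the common counts, and put $\ell=\operatorname{artanh}\eta\ge\eta$. Then $\bar w_2=\eta\sum_rn_r$ and

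$$\bar w_1=\prod_r\frac{(1-\eta)^{n_r}+(1+\eta)^{n_r}}2=\prod_r(1-\eta^2)^{n_r/2}\cosh(\ell n_r).$$

Suppose $|\bar w_2-1|\le1/2$. Convexity of $\log\cosh$ and the bound $\cosh^2z\ge1+z^2$ give

$$\bar w_1-1\ge\log\bar w_1\ge\frac R2\log\Big(1+\frac1{4R^2}\Big)-\frac{3\eta}2\ge\frac1{10R}-\frac{3\eta}2 .$$

So on every realization, $\|\bar w-(1,1)\|\ge\frac1{10R}-\frac{3\eta}2$. Subtracting $\|w_g-(1,1)\|_{L^2}\le\sqrt\eta$ proves the claim.

(3) The output $\bar w$ is deterministic, so $D^2$ is at least the variance $\eta/3$ of the second coordinate of $w_g$.

(4) For any counts, $\bar w_2\in\frac\eta2\mathbb Z$. If the binomial variable is not divisible by $3$, the second coordinate of $w_g$ is at distance $\eta/6$ from this lattice. Conditioning on all but one Bernoulli trial shows that this event has probability at least $1/2$. Thus $D\ge\eta/(6\sqrt2)\ge\eta/9$. ∎

### C.2 Proof of Theorem 5.2 and Corollary 5.3

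Let $T=1/60$ and $0<s\le1/10$. Start at $(1+s,1-s,0)$, and take

$$F_\pm(w)=\pm\tfrac12(w_1^2-w_2^2)+\tfrac12(w_1-w_2)^2-(1\pm\tfrac12)w_3 .$$

Then $x(t)=(1+se^{-2t},\,1-se^{-2t},\,t)$. In the basis $(1,-1,0)/\sqrt2$, $(1,1,0)/\sqrt2$, $(0,0,1)$,

$$v_\pm(t)=\pm\big(\sqrt2e^{-2(T-t)},\ \sqrt2se^{-2t},\ -\tfrac12\big).$$

The functions $e^{2t}$, $e^{-2t}$ and $1$ are linearly independent. Hence $W\succeq c_0s^2I$ for an absolute constant $c_0>0$. Set $s=\sqrt{\lambda/c_0}$.

Fix any realization of the counts, and suppose $\delta:=\|\bar w-x(T)\|\le T/2$. Put $\omega_r=\eta(n_{r+}+n_{r-})$. Since $\bar w_3=\eta\sum_r(3n_{r+}+n_{r-})/4$,

$$2T/3\le\sum_r\omega_r\le6T.\tag{8}$$

We track the product $q=w_1w_2$ and the log-ratio $\vartheta=\log(w_2/w_1)$.

*Local steps.* A step of client $+$ maps $(w_1,w_2)$ to $((1-2\eta)w_1+\eta w_2,\ w_2+\eta w_1)$. Client $-$ acts in the same way with the two coordinates exchanged. Both coordinates stay positive, since $\eta\le T$. By the AM–GM inequality, either step multiplies $q$ by at least

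$$1-2\eta+\eta^2+2\eta\sqrt{1-2\eta}\ge1-3\eta^2 .$$

If $|\vartheta|\le\log2$, a step of client $+$ raises $\vartheta$ by

$$\log(1+\eta e^{-\vartheta})-\log(1-\eta(2-e^\vartheta))\in[\eta/3,\,4\eta].$$

A step of client $-$ lowers it by an amount in the same interval. The log-ratio of an average lies between those of the two points. By (8) and induction, $|\vartheta|\le0.21+24T<\log2$ throughout. The two local models at the end of round $r$ therefore satisfy $\vartheta_+-\vartheta_-\ge\omega_r/3$.

*Averaging.* The product at the average of these two models is

$$\tfrac14\Big(q_++q_-+2\sqrt{q_+q_-}\cosh\tfrac{\vartheta_+-\vartheta_-}2\Big)\ge\sqrt{q_+q_-}\,\cosh^2\tfrac{\vartheta_+-\vartheta_-}4 .$$

So round $r$ changes $\log q$ by at least

$$\log(1+\omega_r^2/144)-3\eta\omega_r\ge\omega_r^2/288-3\eta\omega_r .$$

Initially $q=1-s^2$. Summing over rounds, and using (8) and Cauchy–Schwarz,

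$$\log q(\bar w)\ge-2s^2+\frac{T^2}{648R}-18\eta T .$$

The first two coordinates of $x(T)$ have sum $2$ and product at most $1$. Hence $q(\bar w)\le1+3\delta$. If $R\le c/\lambda$ with $c$ small, then $2s^2\le T^2/(1296R)$, and we obtain $\delta\ge c/R-C\eta$.

This bound also holds when $\delta>T/2$, so it holds on every realization. By Lemma 3.3, $\|w_g-x(T)\|_{L^2}\le C\sqrt\eta$. Theorem 5.2 follows.

In Corollary 5.3, the lower bound is Theorem 5.2. The upper bound $C/R$ comes from the equal counts $\lfloor E\rfloor$, by Lemmas 3.3 and B.1. The value $0$ comes from Theorem 3.6(a). ∎

## D Convergence Analysis

**Proof of Theorem 3.8(a).** Let $h=1/R_2$ for a large integer $R_2$. First run $R_1=\lceil(\mu h)^{-1}\log(1/h)\rceil$ noiseless rounds with $u=0$.

Initially $\|w_0-w^*\|\le G/\mu$. On the ball of radius $G/\mu+1$ about $w^*$, strong convexity and (4) give

$$\|y_{r+1}-w^*\|\le e^{-\mu h}\|y_r-w^*\|+Ch^2 .$$

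For small $h$ the iterates stay in this ball, and $\|y_{R_1}-w^*\|\le Ch$.

Now apply Lemma 3.5 with reference point $w^*$, horizon $1$, $R_2$ rounds and starting point $y_{R_1}$. The reference path is constant, its Gramian is $W_*$, and $\|\nabla F_k(w^*)\|\le G(1+L/\mu)$. We have $\kappa\le Ch$. So if $h$ is a sufficiently small multiple of $\lambda$, these $R_2$ rounds end exactly at $w^*$.

Put $R=R_1+R_2$ and $T=Rh$. Round the counts down and apply Lemma 3.3 to the whole run. Rounding and the remainder in (3) contribute at most $C_\lambda/m$ in $L^2$. The sum in (3) has independent centered terms, so its second moment is at most $C_\lambda\eta^2m\sigma^2\sum_kp_k^2/B$. Since $\eta=T/m$, the bound follows. ∎

**Proof of Theorem 3.8(b).** Keep the two phases above, with $h$ to be fixed below. Let $u$ be the array for the last $R_2$ rounds, and put $\Psi(u)=\nabla F(Y(u))$. We solve $\Psi(u)=0$ by Newton's method with finite differences. Constants $C_\lambda$ do not depend on $h$, while constants $C'$ may. It suffices to treat large $m$.

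*The map $\Psi$.* Apply Lemma B.1 to the second phase. It gives $\|\Psi(0)\|\le Ch$, shows that $\mathrm D\Psi$ is $C$-Lipschitz, and gives $\|\mathrm D\Psi(u)^*z\|_\infty\le C\|z\|$.

Let $a=\min(1/4,c\sqrt\lambda)$. For small $h$ and $\|u\|_\infty\le a$, parts (i) and (iv) of that lemma give $\mathrm DY\,\mathrm DY^*\succeq\frac\lambda4I$. Hence $\mathrm D\Psi\,\mathrm D\Psi^*\succeq\frac{\mu^2\lambda}4I$. The pseudoinverse, taken for the norm $|\cdot|$, therefore satisfies

$$\|\mathrm D\Psi(u)^\dagger z\|_\infty\le C_\lambda\|z\|.\tag{9}$$

*The procedure.* A *trial* at $u$ with budget $\ell$ runs FedAvg from $w_0$ with $\eta=T/\ell$ and the rounded counts. Each client then reports the mean of $\ell$ fresh minibatch gradients at the output. By Lemma 3.3, the weighted average $\hat\Psi(u)$ satisfies $\|\hat\Psi(u)-\Psi(u)\|_{L^4}\le C'\ell^{-1/2}$.

Let $\nu=m^{-1/5}$. A Newton step makes one trial at $u$, and one at each of the $R_2K$ arrays obtained by adding $\sqrt\nu$ to a single entry. It forms the finite-difference Jacobian $\hat{\mathrm D}$ and sets
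$$u\leftarrow u-\hat{\mathrm D}^\dagger\hat\Psi(u),$$
clipping the entries to $[-1/4,1/4]$.

Start at $u=0$. Take $j_0=\lceil\log_2\log_2m\rceil$ steps with budget $\lceil m/j_0\rceil$, and then three steps with budget $m$. Finally run FedAvg with budget $m$. The total cost is as stated.

*The good event.* By Markov's inequality, applied conditionally on the past, all trials have error at most $\nu$ except with probability $C'j_0^3m^{-6/5}=O(1/m)$. Work on the event that they do. Then $\|\hat{\mathrm D}-\mathrm D\Psi(u)\|\le C'\sqrt\nu$. For large $m$, $\hat{\mathrm D}^\dagger$ therefore obeys (9) with twice the constant, as long as $\|u\|_\infty\le a$.

Let $\rho_j=\|\Psi(u_j)\|$, and let $e_j\le\nu$ be the error of the trial at $u_j$. While the iterates satisfy $\|u\|_\infty\le a$, Taylor's formula gives

$$\rho_{j+1}\le e_j+C'\sqrt\nu\,(\rho_j+e_j)+C_\lambda(\rho_j+e_j)^2\le A\rho_j^2+C'\nu,\tag{10}$$

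where $A$ does not depend on $h$. If $h$ is small enough that $2A\rho_0\le1/2$, induction gives

$$2A\rho_j\le\max\{(2A\rho_0)^{2^j},\,C'\nu\}.$$

The total length of the steps in $\|\cdot\|_\infty$ is thus at most $C_\lambda h+C'j_0\nu$. Fix $h$ so that the first term is below $a/2$. For large $m$ the iterates then stay in $\|u\|_\infty\le a$, no clipping occurs, and the induction is valid.

After $j_0$ steps, $\rho_{j_0}\le C'\nu$. In the last three steps, the first inequality in (10) gives $\rho_{j+1}\le C'(e_j+\sqrt\nu\rho_j)$. Hence

$$\rho_{j_0+3}\le C'\big(e_{j_0}+e_{j_0+1}+e_{j_0+2}+\nu^{5/2}\big).$$

These three errors have second moments $O(1/m)$, and $\nu^5=1/m$.

Off the good event, clipping keeps $\rho_{j_0+3}\le C'$. Therefore $\mathbb E\rho_{j_0+3}^2=O(1/m)$. Strong convexity gives $\|Y(u)-w^*\|\le\|\Psi(u)\|/\mu$. By Lemma 3.3, the final run adds $O(1/m)$ to the mean squared error. ∎
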